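# Fractal Barriers to Global Controllability of Regular Affine Systems With Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider smooth affine control systems on $\mathbb R^n$ that satisfy the Lie algebra rank condition and whose control vector fields generate a regular foliation of codimension $k$. Such a system fails to be globally controllable exactly when it has a *barrier*, the boundary of a nonempty proper closed set that no trajectory can leave. We prove that for $k\geqslant2$ every barrier has Hausdorff dimension at most $n-1/(k-1)$. For all $n>k\geqslant3$ we construct an analytic system of this class whose only barrier has exactly this dimension. For every $n\geqslant7$ and $\varepsilon>0$ we construct a polynomial single-input system of this class that is not globally controllable and all of whose barriers have dimension greater than $n-1/(n-5)-\varepsilon$. The example of codimension 3 disproves a conjecture of Ji, Zhang and Cheng.

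## I. Introduction

Consider the affine control system
$$\dot x=f(x)+\sum_{i=1}^m u^ig_i(x),\qquad x\in\mathbb R^n,\tag{1}$$
whose vector fields are smooth and whose controls are arbitrary bounded measurable functions. Let $\mathcal A(p)$ be the set of points to which $p$ can be steered in nonnegative time. Global controllability means that $\mathcal A(p)=\mathbb R^n$ for all $p$. Put $G=\operatorname{Lie}\{g_i\}$. When $\dim G|_x$ is constant, $k=n-\dim G$ is the codimension of the system.

In codimension 1, the criteria of Hunt [8] and Sun [14] ask whether the drift crosses the leaves of $G$ in both directions. In any codimension, Cheng, Hu and Shen [7, Theorem 6.1] give the sufficient condition
$$0\in\operatorname{Int}\operatorname{Con}\{G_*f(x),G|_x\}\quad\text{for all }x,\tag{2}$$
where $\operatorname{Con}$ is the convex hull and $G_*f(x)$ consists of the values of $f$ transported to $x$ along its leaf.

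Ji, Zhang and Cheng [9] study the necessity of (2). They use a *supporting distribution* $S$, a $G$-invariant field of hyperplanes in $T\mathbb R^n/G$ with $f$ on its closed positive side. When $S$ is involutive, they take an integral hypersurface of $G\oplus S$ as the obstruction to controllability. They conjecture that a regular system violating (2) is controllable if $f\in\operatorname{Lie}(S)$. This raises the question of how far arguments with separating hypersurfaces can be pushed. Does every noncontrollable regular system of full rank have at least one obstruction of dimension $n-1$?

Fractal boundaries are familiar in related settings. A basin of attraction can have one [11], although the attractor also has smooth trapping regions. Kirchheim and Serra Cassano [10] found an intrinsically regular surface of Euclidean dimension $5/2$ in the Heisenberg group. Balogh, Tyson and Warhurst [3] compared Euclidean and sub-Riemannian dimensions in all Carnot groups, using self-similar sets for sharpness. Bellettini and Le Donne [4] found a set that is invariant under a bracket-generating family of flows and lacks locally finite Euclidean perimeter. These results provide individual irregular sets. Our question requires a system in which *every* nontrivial invariant set is irregular.

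We work throughout with constant $\dim G$ and the Lie algebra rank condition. Section II proves the bound $n-1/(k-1)$ for barriers in codimension $k\geqslant2$. Section III attains it, for every $k\geqslant3$, by an analytic system with a unique barrier. There the fractal is built into the drift. In Section IV the dynamics generates it: for $n\geqslant7$ we obtain noncontrollable polynomial single-input systems whose barriers all have dimension greater than $n-1/(n-5)-\varepsilon$.

## II. Dimension of Barriers: The Upper Bound

We make the following assumptions.

**(H1)** $\dim G|_x=n-k$ for all $x$.

**(H2)** $\operatorname{Lie}\{f,g_1,\dots,g_m\}|_x=\mathbb R^n$ for all $x$.

**Definition 2.1.** A set is *invariant* if it contains $\mathcal A(p)$ for each of its points $p$. A *barrier* is the boundary of a closed invariant set other than $\varnothing$ and $\mathbb R^n$.

By Krener's theorem [1, Chapter 8], under (H2) every neighbourhood of a point $p$ contains a nonempty open set of points that can be steered to $p$. An invariant set therefore contains the interior of its closure, and the closure is invariant by continuous dependence. Hence the boundary of any nonempty proper invariant set is a barrier, and (1) is globally controllable if and only if it has no barrier.

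Let $A$ be relatively closed in an open set $U\subset\mathbb R^d$. Call $\nu$ an outer normal at $p\in A$ if the open ball of centre $p+\nu$ and radius $|\nu|$ misses $A$. Put
$$C_pA=\{\xi:\langle\xi,\nu\rangle\leqslant0\text{ for every outer normal }\nu\text{ at }p\},$$
and $C_pA=\mathbb R^d$ for $p\notin A$. This closed convex cone contains the initial velocity of every curve in $A$ starting at $p$.

A vector field *preserves* $A$ if its forward integral curves from $A$ stay in $A$ while they are defined. The Bony–Brezis theorem [13] says that a locally Lipschitz field $Z$ on $U$ preserves $A$ if and only if $Z(p)\in C_pA$ for all $p$. We also use Chow's theorem [1] in this form: a set preserved by a bracket-generating family and its negatives on a connected manifold is empty or the whole manifold.

**Lemma 2.2.** *Assume (H1)(H2). Take coordinates $(y,v)$ in a product of balls $U\times U'\subset\mathbb R^k\times\mathbb R^{n-k}$ in which the $\partial_{v_i}$ span $G$. Let $F_v(y)=F(y,v)$ be the $y$-component of $f$.*

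1. *A closed invariant set meets the chart in a set $A\times U'$, and every $F_v$ preserves $A$.*
2. *The fields $F_v$ with rational $v$ are bracket generating on $U$.*

*Proof.* Large constant controls applied for short times approximate the flows of $\pm g_i$, so these fields preserve any closed invariant set. Chow's theorem on each $\{y\}\times U'$ gives the product form. If $\nu$ is an outer normal to $A$ at $y$, then $(\nu,0)$ is one to $A\times U'$ at $(y,v)$. Since $f$ preserves the latter set, $F_v(y)\in C_yA$. This proves the first part, without using (H2).

Let $\mathcal L$ be the Lie algebra generated by the fields $(\partial_v^\alpha F,0)$. The $C^\infty$-module generated by $\mathcal L$ and the $\partial_{v_i}$ is closed under brackets and contains $f$ and the $g_i$. By (H2), the values of $\mathcal L$ at $(y,v)$ span $\mathbb R^k$. The value of an iterated bracket of its generators is a derivative in $v^1,\dots,v^l$ of
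$$[F_{v^1},[F_{v^2},\dots,F_{v^l}]](y).$$
These vectors therefore span $\mathbb R^k$, and by continuity rational parameters suffice. ∎

**Lemma 2.3.** *Take a countable bracket-generating family of smooth fields on an open subset of $\mathbb R^k$, $k\geqslant2$. Outside a countable union of smooth hypersurfaces, its brackets of length at most $k-1$ span $\mathbb R^k$.*

*Proof.* Consider the countably many minors of matrices whose columns are iterated brackets. Where a smooth function has a zero of finite order, one of its derivatives vanishes with nonzero gradient. So, after removing countably many hypersurfaces, we may consider a point $y$ at which every vanishing minor has zero Taylor series.

Let $d_j$ be the rank at $y$ of the brackets of length at most $j$. Let $\mathcal M_j$ be the module over formal power series generated by their Taylor series. By Cramer's rule, any $d_j$ of these brackets that are independent at $y$ generate $\mathcal M_j$.

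Thus $d_{j+1}=d_j$ implies $\mathcal M_{j+1}=\mathcal M_j$. All later modules then coincide, so $d_j=k$. A module with at most one generator is closed under brackets, so $d_1\geqslant2$. It follows that $d_{k-1}=k$. ∎

The next proof combines a forward-time version of the ball-box estimate with a volume argument.

**Lemma 2.4.** *Let smooth fields $X_1,\dots,X_d$ preserve a relatively closed set $A$ near $y_0\in\mathbb R^k$. If their brackets of length at most $r$ span $\mathbb R^k$ at $y_0$, then $\partial A$ has Hausdorff dimension at most $k-1/r$ near $y_0$.*

*Proof.* Let $\mathfrak n$ be the free nilpotent Lie algebra of step $r$ on $\xi_1,\dots,\xi_d$. For a word $i_1\cdots i_\ell$ and positive times $t=(t_1,\dots,t_\ell)$, put
$$w_j(t)=e^{-t_\ell\operatorname{ad}\xi_{i_\ell}}\cdots e^{-t_{j+1}\operatorname{ad}\xi_{i_{j+1}}}\xi_{i_j}.$$
Choose the word and the times $t^*$ so that $E=\operatorname{Span}\{w_j(t^*)\}$ has maximal dimension.

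Append letters $l_1,\dots,l_a,i$ with positive times, and let $\Theta$ be the product of the new exponentials. The new span contains $\Theta E$ and $\xi_i$, so maximality gives
$$\Theta^{-1}\xi_i=e^{s_1\operatorname{ad}\xi_{l_1}}\cdots e^{s_a\operatorname{ad}\xi_{l_a}}\xi_i\in E\qquad(s_1,\dots,s_a>0).$$
The coefficient of $s_1\cdots s_a$ in this polynomial is an arbitrary right-nested bracket. Hence $E=\mathfrak n$.

Write $w_j(t)=\sum_Ia_{Ij}(t)\xi_I$ in a basis of brackets $\xi_I$ of lengths $|I|\leqslant r$. The matrix $(a_{Ij}(t))$ is uniformly surjective on a closed ball $|t-t^*|\leqslant\varrho$ of positive times. Denoting flows by $\psi$, let
$$\Phi_\delta(t,y)=\psi^{X_{i_\ell}}_{\delta t_\ell}\circ\cdots\circ\psi^{X_{i_1}}_{\delta t_1}(y).$$
The derivative $\partial_{t_j}\Phi_\delta$ is $\delta X_{i_j}$ pushed forward by the later flows. Taylor expansion gives
$$\partial_{t_j}\Phi_\delta=\sum_Ia_{Ij}(t)\delta^{|I|}X_I(\Phi_\delta)+O(\delta^{r+1}).$$
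As the brackets $X_I$ span $\mathbb R^k$, we get $|(D_t\Phi_\delta)^{\mathrm T}\nu|\geqslant c\delta^r|\nu|$. This holds for small $\delta$, uniformly for $t$ in the ball and $y$ near $y_0$.

Put $\Psi=\Phi_\delta(t^*,\cdot)$. Using the Moore–Penrose inverse of $D_t\Phi_\delta$, any segment from $\Psi(y)$ of length less than $c\varrho\delta^r$ lifts to a path in the ball. With $h=c\varrho\delta^r/2$, we conclude that
$$y\in A,\quad|y'-\Psi(y)|<2h\quad\Longrightarrow\quad y'\in A.\tag{3}$$

Suppose $\operatorname{dist}(y,\partial A)<h$, and choose $y_1\in A$ and $y_2\notin A$ at distance less than $h$ from $y$. Since $\Psi$ is 2-Lipschitz for small $\delta$, (3) applied at $y_1$ gives $\Psi(y)\in A$. Also $\Psi^{-1}(y)\notin A$, for otherwise (3) would give $y_2\in A$. The nonnegative function $1_A\circ\Psi-1_A\circ\Psi^{-1}$ therefore equals 1 on the $h$-neighbourhood of $\partial A$.

For a fixed smooth cutoff $\chi\geqslant0$ equal to 1 near $y_0$,
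$$\int\chi\,(1_A\circ\Psi-1_A\circ\Psi^{-1})=\int_A\big(\chi\circ\Psi^{-1}\det D\Psi^{-1}-\chi\circ\Psi\det D\Psi\big)=O(\delta),$$
because $\Psi^{\pm1}=\mathrm{id}+O(\delta)$ in $C^1$. Near $y_0$, the $h$-neighbourhood of $\partial A$ thus has volume $O(h^{1/r})$. This bounds the upper box dimension, and hence the Hausdorff dimension, by $k-1/r$. ∎

**Theorem 2.5.** *If (1) satisfies (H1)(H2) with $k\geqslant2$, then every barrier $\Sigma$ satisfies*
$$\dim_H\Sigma\leqslant n-\frac1{k-1}.$$

*Proof.* Cover $\mathbb R^n$ by countably many charts as in Lemma 2.2, in which $\Sigma=\partial A\times U'$. By Lemma 2.3, Lemma 2.4 applies with $r=k-1$ at every point of $U$ outside countably many hypersurfaces. Hence $\dim_H\partial A\leqslant k-1/(k-1)$, and the factor $U'$ adds $n-k$. ∎

**Remark 2.6.** In codimension 2, barriers thus have dimension at most $n-1$. Even there (2) is not necessary for controllability, contrary to the corollary in [9, Section III]. The system $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_2$ is controllable by Kalman's criterion. Yet every vector listed in (2) has third component $0$ or $x_2$, so (2) fails.

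## III. Sharpness of the Bound: Codimension $k>2$

Our examples have the form
$$\dot y=F(y,v),\qquad\dot v=u,\qquad(y,v)\in\mathbb R^k\times\mathbb R.\tag{4}$$
The leaves are parallel lines, so (H1) and the other regularity assumptions of [9] hold.

**Lemma 3.1.** *Let $F$ be analytic. The closed invariant sets of (4) are the sets $A\times\mathbb R$ with $A$ closed and $F(y,v)\in C_yA$ for all $y,v$. If the spaces $\Delta|_y=\operatorname{Span}F(y,\mathbb R)$ form a bracket-generating distribution of constant rank, then (H2) holds.*

*Proof.* The first part of Lemma 2.2 shows that closed invariant sets have this form. The converse follows by approximating $v(t)$ uniformly with step functions.

By analyticity, the brackets $\operatorname{ad}^j_{\partial_v}f=\partial_v^jF$ span $\Delta|_y$ at each $(y,v)$. Locally, the module generated by $\operatorname{Lie}\{f,\partial_v\}$ thus contains all sections of $\Delta$, and hence their brackets. ∎

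Fix $r\geqslant2$. Let $J$ be the shift on $\mathbb R^r$, with $Je_j=e_{j+1}$ and $Je_r=0$. The model filiform group is $N=\mathbb R\times\mathbb R^r$ with product
$$(\theta,z)(\theta',z')=(\theta+\theta',\,z+e^{\theta J}z').$$
The dilations $\delta_\lambda(\theta,z)=(\lambda\theta,\Lambda z)$, where $\Lambda=\operatorname{diag}(\lambda,\dots,\lambda^r)$, are automorphisms. The left-invariant fields
$$X=\partial_\theta,\qquad Y=\sum_{j=1}^r\frac{\theta^{j-1}}{(j-1)!}\partial_{z_j}$$
are bracket generating. Define
$$P=\Big\{\Big(\theta,\int_0^\theta c(s)e^{sJ}e_1\,ds\Big):\theta\geqslant0,\ \|c\|_\infty\leqslant1\Big\}.$$
This is a dilation-invariant semigroup, and it is closed by weak-* compactness. For constants $|c|\leqslant a$, the forward flow of $aX+cY$ is right multiplication by elements of $P$.

The map $c\mapsto\int_0^1c(s)e^{sJ}e_1\,ds$ is onto $\mathbb R^r$. Dilating, we get $\kappa>0$ with
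$$\{\theta\geqslant0,\ |z_j|\leqslant\kappa\theta^j\ \forall j\}\subset P\subset\{\theta\geqslant0,\ |z_j|\leqslant\theta^j\ \forall j\}.\tag{5}$$
So the relation $y^{-1}y'\in P$ is a partial order, preserved by left translations and dilations.

An *antichain* is a set in which no two distinct points are comparable. For an antichain $\Gamma$, the open sets
$$\Gamma^+=\Gamma\operatorname{Int}P,\qquad\Gamma^-=\Gamma(\operatorname{Int}P)^{-1}$$
are disjoint, and $\Gamma^\pm P^{\pm1}\subset\Gamma^\pm$. By (5), $(\theta\pm s,z)\in\Gamma^\pm$ whenever $(\theta,z)\in\Gamma$ and $s>0$.

Such unions of translated semigroups are used in [4]. We apply them to an explicit self-similar set in the spirit of [3].

**Lemma 3.2.** *For each $\varepsilon>0$ there are a box $Q=[-1,1]\times[-\beta,\beta]^r$, a number $\lambda\in(0,1)$, and maps $\phi_i(y)=p_i\,\delta_\lambda(y)$, $1\leqslant i\leqslant M$, sending $Q$ into $\operatorname{Int}Q$, such that*
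$$K=\bigcap_{l\geqslant1}\ \bigcup_{i_1,\dots,i_l}\phi_{i_1}\cdots\phi_{i_l}(Q)$$
*is a Cantor set, is an antichain, and has $\dim_HK>r+1-1/r-\varepsilon$.*

*Proof.* Start with $\beta=1$. Take an integer $q\geqslant2$ and $\lambda=1/(20q)$. Index the maps by integer vectors $d=(d_0,\dots,d_r)$ with
$$0\leqslant d_0<q,\qquad0\leqslant d_j<q^j\quad(1\leqslant j<r),\qquad0\leqslant d_r<q^{r-1}.$$
Define $p_d=(\theta_d,z_d)$ by
$$\theta_d=3\lambda d_0,\qquad(z_d)_j=3\lambda^jd_j\quad(j<r),\qquad(z_d)_r=3\lambda^rd_r+10\lambda d_0.$$
Then $\phi_d(\theta,z)=(\theta_d+\lambda\theta,\ z_d+e^{\theta_dJ}\Lambda z)$. On $Q$, the entries of $e^{\theta_dJ}\Lambda z$ are less than $2\lambda$ in absolute value. Hence $\phi_d(Q)\subset\operatorname{Int}Q$.

Put $\pi_j(\theta,z)=(\theta,z_1,\dots,z_j)$ for $1\leqslant j\leqslant r$. We claim two separation properties.

(a) If $d\neq d'$, the projections of $\phi_d(Q)$ and $\phi_{d'}(Q)$ to the $z$-space are disjoint.

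(b) If $(d_0,\dots,d_j)\neq(d'_0,\dots,d'_j)$, the images of these two sets under $\pi_j$ are disjoint.

On $\phi_d(Q)$ we have $|\theta-3\lambda d_0|\leqslant\lambda$ and $|z_r-10\lambda d_0|<3\lambda$. This proves both claims when $d_0\neq d'_0$.

Otherwise let $i$ be the first index with $d_i\neq d_i'$. Suppose $\phi_d(\theta,z)$ and $\phi_{d'}(\theta',z')$ have the same coordinates $z_1,\dots,z_i$. Since $e^{\theta_dJ}$ is lower triangular with unit diagonal, comparing these coordinates successively gives $3(d_i-d_i')=z_i'-z_i$. This is impossible in $Q$, which proves the claims.

A composition of $l$ of the maps has the form $y\mapsto p\,\delta_{\lambda^l}(y)$ with $p\in Q$, so its Lipschitz constant is $O(\lambda^l)$. By (a), $K$ is a Cantor set coded by sequences of digits $d$. Give it the measure $\mu$ for which these digits are independent and uniform.

Through $\pi_j$, such a composition induces a map of $\mathbb R^{j+1}$ that depends only on the truncated digits $(d_0,\dots,d_j)$. It multiplies distances by at least a constant times $\lambda^{jl}$. By (b), two points of $K$ whose truncated digits first differ in place $l$ are at distance at least $c\lambda^{jl}$, with $c>0$ independent of $l$.

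Consequently, on a subset of $K$ of diameter less than $c\lambda^L$, the entry $d_0$ is fixed in the first $L$ places and each $d_j$ is fixed in the first $\lfloor L/j\rfloor$ places. The $\mu$-measure of the subset is at most
$$q^{-L}\,q^{-(r-1)\lfloor L/r\rfloor}\prod_{j=1}^{r-1}q^{-j\lfloor L/j\rfloor}\leqslant Cq^{-L(r+1-1/r)}.$$
The mass distribution principle gives
$$\dim_HK\geqslant\Big(r+1-\frac1r\Big)\frac{\log q}{\log(20q)},$$
which suffices for large $q$.

Finally, take $y,y'$ in different sets $\phi_d(Q)$. In
$$y^{-1}y'=(\theta'-\theta,\ e^{-\theta J}(z'-z)),$$
the first entry is at most 2 in absolute value. The second has sup norm at least some $c_0>0$, by (a) and compactness. Conjugate the construction by the automorphism $(\theta,z)\mapsto(\theta,\beta z)$, with $\beta c_0>2^r$. By (5), all such pairs become incomparable. Any two distinct points of $K$ are images of such a pair under a composition of the $\phi_d$, so $K$ is an antichain. ∎

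**Lemma 3.3.** *There is a continuous $T:\mathbb R^r\to\mathbb R$ such that $A_T=\{\theta\geqslant T(z)\}$ satisfies $A_TP\subset A_T$, and every nonempty relatively open part of the graph of $T$ has Hausdorff dimension at least $r+1-1/r$.*

*Proof.* Let $K_l$ be given by Lemma 3.2 with $\varepsilon=1/l$, and enumerate the rational open balls $B_l$ of $\mathbb R^r$. Starting from $\Gamma_0=\varnothing$, we build increasing antichains $\Gamma_l$, each a finite union of Cantor sets.

An antichain projects injectively to the $z$-space, so the projection of $\Gamma_{l-1}$ is nowhere dense. Choose $z\in B_l$ outside it. On the line $\mathbb R\times\{z\}$, the closed sets $\Gamma_{l-1}P$ and $\Gamma_{l-1}P^{-1}$ are disjoint, since a common point would belong to $\Gamma_{l-1}$. Neither contains the whole line. By connectedness, some point $p$ of the line lies in neither.

For small $s>0$, the set $p\,\delta_s(K_l)$ also misses both and projects into $B_l$. Add it to $\Gamma_{l-1}$ to obtain $\Gamma_l$.

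Let $\Gamma=\bigcup_l\Gamma_l$ and $A=\overline{\Gamma^+}$. Then $AP\subset A$ and $A\cap\Gamma^-=\varnothing$. Each line $\mathbb R\times\{z\}$ enters $\Gamma^+$ as $\theta\to+\infty$, by (5). It enters $\Gamma^-$ as $\theta\to-\infty$, because for fixed $z'$ the $j$th entry of $e^{-\theta J}(z'-z)$ is $O(|\theta|^{j-1})$.

Thus $A=A_T$ for a finite lower semicontinuous function $T$. Since $A\operatorname{Int}P\subset\operatorname{Int}A$, the set $\{\theta>T(z)\}$ is open, so $T$ is continuous. Its graph contains $\Gamma$. Every open part of the graph therefore contains affine copies of infinitely many $K_l$. ∎

**Theorem 3.4.** *For all $n>k\geqslant3$ there is an analytic system on $\mathbb R^n$ of codimension $k$, satisfying (H1)(H2), with complete drift and constant control fields, that has exactly one barrier. Every nonempty relatively open part of this barrier has Hausdorff dimension $n-1/(k-1)$.*

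*Proof.* It suffices to treat $n=k+1$, since independent integrators can be added. Take $r=k-1$ and let $\Sigma$ be the graph from Lemma 3.3. By Whitney's theorem [15], a continuous function on Euclidean space can be approximated uniformly by analytic ones. Choose an analytic $a$ with
$$\big|a(y,v)-2+v^2\min\{1,\operatorname{dist}(y,\Sigma)\}\big|<1,$$
and consider (4) with
$$F(y,v)=a(y,v)X+(\sin v)Y.\tag{6}$$
The drift is complete because $a$ is bounded for each fixed $v$. As $a(y,0)>1$, the vectors $F(y,v)$ span $\operatorname{Span}\{X,Y\}$ at every $y$. Lemma 3.1 gives (H2).

On $\Sigma$ we have $a>1\geqslant|\sin v|$. Since $A_TP\subset A_T$, it follows that $F(y,v)\in C_yA_T$. So $\Sigma\times\mathbb R$ is a barrier.

Let $A\times\mathbb R$ be any nonempty proper closed invariant set. Taking $v=0$ shows that $X$ preserves $A$. For $y\notin\Sigma$, taking $v$ to be a large multiple of $\pi$ gives $-X\in C_yA$. Taking $v=\pm\pi/2$ then gives $\pm Y\in C_yA$.

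By Chow's theorem, $A$ contains or misses each of the connected sets $\{\theta>T\}$ and $\{\theta<T\}$. It meets the first because $X$ preserves it. It misses the second because it is closed and proper. Hence $A=A_T$.

The dimension follows from Lemma 3.3 and Theorem 2.5. ∎

**Corollary 3.5.** *The conjecture of [9, Section III] fails for an analytic single-input system on $\mathbb R^4$ whose only supporting distribution is a contact distribution.*

*Proof.* Take (6) with $r=2$. The contact distribution $S=\operatorname{Span}\{X,Y\}$ is $G$-invariant and contains $f$. So it is supporting, $f\in\operatorname{Lie}(S)$, and (2) fails. Off $\Sigma$, the vectors $F(y,v)$ generate $S$ as a convex cone. Any supporting distribution therefore equals $S$ modulo $G$ there, and everywhere by continuity. The system has a barrier, so it is not globally controllable. ∎

## IV. Fractal Barriers of Polynomial Systems

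We now make the trajectories themselves apply the maps $\phi_i$. Two additional states select and run these maps. A third records how much error the system is still allowed to make.

### A. Realizing Guarded Vector Fields With One Input

We use two facts from [5, Theorem 2.7.2 and Proposition 2.6.2]. An open semialgebraic set is a finite union of *basic* sets $\{a_1>0,\dots,a_s>0\}$, with polynomial $a_l$. A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth.

The next lemma is a version of a theorem of Motzkin [12].

**Lemma 4.1.** *For a basic set $U\subset\mathbb R^k$ there is a polynomial $h(p,v)$, $v\in\mathbb R$, such that $h(p,\cdot)$ is never identically zero, has a real root if $p\in U$, and satisfies $|h(p,\cdot)|\geqslant1$ if $p\notin U$.*

*Proof.* We construct polynomials $\gamma_l(p,v)$ of degree $2^l$ in $v$ whose leading coefficients vanish nowhere. The real roots of such a polynomial satisfy $|v|<B_l(p)$ for some positive polynomial $B_l$, by Cauchy's bound and polynomial growth. Set
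$$\gamma_0=v,\qquad\gamma_{l+1}(p,v)=v^{2^{l+1}}\gamma_l\big(p,\ B_l-a_{l+1}/v^2\big).$$
The new leading coefficient is $\gamma_l(p,B_l)\neq0$.

If $a_{l+1}\neq0$, then $v=0$ is not a root. Moreover $B_l-a_{l+1}/v^2$ ranges over $(-\infty,B_l)$ or $(B_l,\infty)$ according as $a_{l+1}$ is positive or negative. So where $a_1\cdots a_s\neq0$, the polynomial $\gamma_s$ has a real root exactly when $p\in U$.

It follows that $\gamma_s(p,B_s-a_1\cdots a_sv)$ is never identically zero in $v$ and has a real root exactly when $p\in U$. Its reciprocal has polynomial growth on the closed set $(\mathbb R^k\setminus U)\times\mathbb R$. Multiply it by $C(1+|p|^2+v^2)^C$ for a large integer $C$. ∎

**Lemma 4.2.** *Let $\xi_0,\dots,\xi_\ell$ be polynomial fields on $\mathbb R^k$, let $U_1,\dots,U_\ell$ be open semialgebraic sets, and let $\mathcal C_p$ be closed convex cones. Suppose that for each $j\geqslant1$,*
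$$\xi_j(p)\in\mathcal C_p\quad(p\in U_j),\qquad\xi_0(p)+s\xi_j(p)\in\mathcal C_p\quad(p\in\mathbb R^k,\ 0\leqslant s\leqslant1).$$
*Then there is a combination $F(p,v)$ of the $\xi_j(p)$, with coefficients polynomial in $p$ and $v\in\mathbb R$, such that $F(p,v)\in\mathcal C_p$ always. For $p\in U_j$, the closed cone generated by $F(p,\mathbb R)$ contains $\xi_j(p)$.*

*Proof.* Repeating fields if necessary, assume that each $U_j$ is basic, and take $h_j$ from Lemma 4.1. Let $d$ be the sum of their degrees in $v$. Put $I_j=(d+1)^j\{0,1,\dots,d\}$ and $h_{jc}(p,v)=h_j(p,v-c)$ for $c\in I_j$. Define the polynomial field
$$F=\Big(\prod_{j,c}h_{jc}^2\Big)\sum_{j,c}\Big(\xi_0+\frac{\xi_j}{h_{jc}^2}\Big).$$
For fixed $p$, the product vanishes at only finitely many $v$. At the other values each summand lies in $\mathcal C_p$, since $h_{jc}^2\geqslant1$ when $p\notin U_j$. By continuity, $F(p,v)\in\mathcal C_p$ for all $v$.

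Let $p\in U_j$ and let $v_0$ be a root of $h_j(p,\cdot)$. For $i\neq j$, the sets $I_i-I_i$ and $I_j-I_j$ meet only at 0. So a translate of $I_i$ meets $v_0+I_j$ at most once. The real zeros of all $h_{ic}(p,\cdot)$ with $i\neq j$ lie in at most $d$ such translates, and therefore miss some point $v_1\in v_0+I_j$. As $v\to v_1$,
$$F\Big/\Big(\prod_{i,c}h_{ic}^2\cdot\sum_{c\in I_j}h_{jc}^{-2}\Big)\longrightarrow\xi_j(p).\qquad∎$$

### B. Generating the Cantor Set by Flows

Fix $Q$, $\phi_1,\dots,\phi_M$ and $K$ from Lemma 3.2, and put
$$O_+=K^+\cup\{\theta>1\},\qquad O_-=K^-\cup\{\theta<-1\}.$$
These open sets are disjoint, since $K\subset Q$. Also $O_+P\subset O_+$ and $\phi_i(K^\pm)\subset K^\pm$.

Agrachev and Caponigro [2] decompose diffeomorphisms into flows tangent to a bracket-generating distribution. We need a polynomial decomposition whose intermediate points stay in $O_\pm$.

**Lemma 4.3.** *For each $i$ and each sign, $\phi_i$ is a composition of time-one maps of finitely many complete fields $Z_{i1},Z_{i2},\dots$, each a polynomial multiple of $X$ or $Y$. For $y\in K^\pm\cap Q$, the resulting path from $y$ to $\phi_i(y)$ stays in $O_\pm$.*

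*Proof.* We treat the sign $+$. For the other sign, reverse all the auxiliary translations in $\theta$. Write $p_i=(\theta^i,z^i)$.

First follow $3X$. The path stays in $K^+$ and ends in $\{\theta\geqslant2\}$.

Next we realize $(\theta,z)\mapsto(\theta,\ z^i+e^{\theta^iJ}\Lambda z)$. The vectors $e^{(\theta+j)J}e_1$, $0\leqslant j<r$, have a constant nonzero determinant of Vandermonde type. Hence
$$z=\sum_{j=0}^{r-1}\zeta_je^{(\theta+j)J}e_1$$
is a polynomial change of coordinates with polynomial inverse. In these coordinates the map is affine in $\zeta$, with coefficients in $\mathbb R[\theta]$ and constant positive determinant.

Since $\mathbb R[\theta]$ is Euclidean, elementary matrices generate $SL_r(\mathbb R[\theta])$. The map is thus a composition of positive constant scalings of one $\zeta_j$ and of maps that add to $\zeta_j$ a polynomial in the other coordinates. Each is the time-one map of a complete polynomial field $h\,\partial_{\zeta_j}$.

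Translation by $j$ in $\theta$ carries this field to a polynomial multiple $\tilde hY$ of $Y$. So each factor is realized by following $jX$, $\tilde hY$ and $-jX$ in turn. Throughout, $\theta\geqslant2$.

Finally apply $\theta\mapsto\theta^i+\lambda(\theta-3)$. This is the time-one map of $(\log\lambda)(\theta-\theta^*)X$, where $\theta^*$ is its fixed point. The path decreases $\theta$ monotonically and ends at $\phi_i(y)\in K^+$. It therefore lies in $K^+$. ∎

Let $W=N\times\mathbb R^2$, with points $w=(y,b)$, and let $H=\{b_2<0\}\subset\mathbb R^2$. Call a field on $W$ *admissible* if it is globally Lipschitz and semialgebraic and agrees at each point with one of finitely many polynomial combinations of $X,Y,\partial_{b_1},\partial_{b_2}$. These combinations are its *pieces*.

We use $b$ as a rotating clock, as in the simulation of discrete maps by differential equations [6].

**Lemma 4.4.** *There are $R>1$ and finite families $\mathcal V_\pm$ of admissible fields with the following property. The open sets $\Omega_\pm$ reachable from $\{\pm\theta>R\}\subset W$ by forward flows of $\mathcal V_\pm$ satisfy*
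$$\Omega_\pm\subset O_\pm\times\mathbb R^2,\qquad K\times H\subset\overline{\Omega_\pm}.$$

*Proof.* Choose a compactly supported piecewise linear function $\sigma$ on $N$ that equals 1 on all the paths of Lemma 4.3 starting in $Q$. Choose $R>1$ so that $\sigma=0$ for $|\theta|\geqslant R$. We construct $\mathcal V_+$, the other case being symmetric.

Let $\chi_i(b)=\max\{0,(|b|^2-i)(i+1-|b|^2)\}$. For each $i$, choose tent functions $\alpha_{i1},\alpha_{i2},\dots$ of integral 1, with disjoint supports ordered from right to left in $(-1,1)$. Define
$$V=\sum_{i=1}^M\chi_i(b)\Big(b_1\partial_{b_2}-b_2\partial_{b_1}+\max\{b_2,0\}\,\sigma(y)\sum_l\alpha_{il}(b_1)Z_{il}(y)\Big).$$

Follow $V$ from a point of $E=(K^+\cap\operatorname{Int}Q)\times H$. If $i<|b|^2<i+1$ for some $i\in\{1,\dots,M\}$, then $b$ rotates. Otherwise the point is stationary. While $b_2\leqslant0$, the point $y$ is fixed. During a passage through the upper half-plane, $b_1$ decreases across $[-1,1]$ and
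$$\frac{dy}{db_1}=-\sigma\sum_l\alpha_{il}Z_{il}.$$
So $y$ follows the path of Lemma 4.3 to $\phi_i(y)$. Consequently the union $E'$ of forward $V$-orbits from $E$ lies in $O_+\times\mathbb R^2$, and $E'\cap(N\times H)=E$.

Choose a nonempty open box in $K^+\cap\operatorname{Int}Q$ and extend it to $\theta=+\infty$. This gives a box $\Pi\subset K^+$. Let $H_0=(-\frac12,\frac12)\times(-\frac12,0)$. For an open box $B\subset W$, let $\sigma_B$ be the minimum of 1 and the sup-norm distance to $W\setminus B$. The family $\mathcal V_+$ consists of
$$V,\qquad\pm\sigma_{\operatorname{Int}Q\times H}\,\partial_{b_1},\qquad\pm\sigma_{\operatorname{Int}Q\times H}\,\partial_{b_2},\qquad-\sigma_{\Pi\times H_0}X.$$
All six fields are admissible. They preserve the set
$$\{\theta>R\}\cup(\Pi\times H_0)\cup E'\ \subset\ O_+\times\mathbb R^2.$$
Indeed, $V$ fixes $y$ on the first part, vanishes on the second and preserves the third. The next four fields move only those points of the union that lie in $E$, and keep them in $E$. The last field moves only points of $\Pi\times H_0$, and keeps them there. This proves the first inclusion.

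From $\{\theta>R\}$, the last field reaches a point $(y,b)\in E$. The middle four fields then move $b$ anywhere in $H$. Alternating them with $V$, we reach all of $\{\phi_{i_1}\cdots\phi_{i_l}(y)\}\times H$ for every word. These sets accumulate at every point of $K\times H$. ∎

### C. The Polynomial Example

**Theorem 4.5.** *For every $n\geqslant7$ and $\varepsilon>0$ there is a polynomial system (4) on $\mathbb R^n$ that satisfies (H1)(H2), is not globally controllable, and whose every barrier $\Sigma$ satisfies*
$$\dim_H\Sigma>n-\frac1{n-5}-\varepsilon.$$

*Proof.* Take $r=n-5$ and the objects above. The $y$-variable of (4) will be $p=(w,t)\in W\times\mathbb R=\mathbb R^{n-1}$. Put
$$\eta_+=-1-t,\qquad\eta_-=t-1,\qquad\rho_\pm(w)=\operatorname{dist}(w,W\setminus\Omega_\pm).$$
Let $L$ be a Lipschitz constant for all fields in $\mathcal V_\pm$. For $V\in\mathcal V_\pm$ and $s\geqslant0$, the map $\psi^V_{-s}$ is $e^{Ls}$-Lipschitz and sends $W\setminus\Omega_\pm$ into itself. Hence
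$$\rho_\pm(\psi_s^Vw)\geqslant e^{-Ls}\rho_\pm(w).\tag{7}$$

*Step 1: the required motions.* Define the convex open sets
$$D_\pm=\{\pm\theta>R+\max(0,\eta_\pm)\}.$$
Consider the following finite list of polynomial fields $\xi_j$, each with an open semialgebraic domain $U_j$.

(a) On $D_+\cup D_-$, take $\pm X,\pm Y,\pm\partial_{b_1},\pm\partial_{b_2},\pm\partial_t$.

(b) For each sign, each $V\in\mathcal V_\pm$ and each piece $V'$ of $V$, take
$$\pm V'+(L+1)\eta_\pm\partial_t\quad\text{on}\quad\{\eta_\pm>|V'(w)-V(w)|\}.$$

(c) On the whole space, take
$$\partial_t,\quad\partial_{b_1}+\partial_t,\quad\partial_{b_2}+\partial_t,\quad X+\partial_t,\quad X+Y+(1+|Y|^2)\partial_t.$$

The fields in (c) lie in the cone
$$\mathcal B_p=\{\omega+\tau\partial_t:\ \omega=aX+cY+\beta_1\partial_{b_1}+\beta_2\partial_{b_2},\ |c|\leqslant a,\ |\omega|\leqslant\tau\}.$$
Put $\mu=1+\sum_j|\xi_j|^2$ and $\xi_0=\mu(X+2\partial_t)$. For the vector $s\xi_j$ with $0\leqslant s\leqslant1$, each of $|a|,|c|,|\omega|,|\tau|$ is at most $|\xi_j|\leqslant\mu/2$. Therefore $\xi_0+s\xi_j\in\mathcal B_p$.

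*Step 2: an invariant set.* Let $A^*=A_1\cup A_2\cup A_3$, where
$$A_1=\{t<-1,\ \rho_+\geqslant\eta_+\},\quad A_2=\{t\geqslant-1,\ y\in\overline{O_+}\},\quad A_3=\{t\geqslant1,\ \rho_-\leqslant\eta_-\}.$$
Here $y$ is the $N$-component of $w$. By Lemma 4.4, limit points of $A_1$ with $t=-1$ lie in $A_2$, so $A^*$ is closed. The same lemma gives $A_2\cap\{t\geqslant1\}\subset A_3$. We check that $\mathcal B_p\subset C_pA^*$, and that $\xi_j(p)\in C_pA^*$ for $p\in U_j$.

For a vector of $\mathcal B_p$ with $|\omega|<\tau$, follow the field with the same constant coefficients. For small $s\geqslant0$ we have $y(s)\in yP$ and $|w(s)-w|\leqslant t(s)-t$. As $\rho_\pm$ are 1-Lipschitz, a curve starting in any $A_i$ stays there for a short time. Taking closures gives $\mathcal B_p\subset C_pA^*$, which covers (c).

The inequalities $\rho_\pm\geqslant\pm\theta-R$ and the disjointness of $O_+$ and $O_-$ give $D_+\subset A^*$ and $D_-\cap A^*=\varnothing$. Since $D_+$ is open, this covers (a).

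For (b) with sign $+$, a point of $A^*$ in the domain belongs to $A_1$. By (7), for small $s\geqslant0$,
$$\rho_+(w+sV'(w))\geqslant e^{-Ls}\eta_+-s|V'(w)-V(w)|-o(s)\geqslant\eta_+-s(L+1)\eta_+.$$
With sign $-$, the point belongs to $A_3$, and (7) gives
$$\rho_-(w-sV'(w))\leqslant e^{Ls}\eta_-+s|V'(w)-V(w)|+o(s)\leqslant\eta_-+s(L+1)\eta_-.$$
In both cases $p+s\xi_j(p)\in A^*$ for small $s$.

Apply Lemma 4.2 with $\mathcal C_p=C_pA^*$ to obtain $F$. By (c), the vectors $F(p,v)$ span exactly the bracket-generating distribution $\operatorname{Span}\{X,Y,\partial_{b_1},\partial_{b_2},\partial_t\}$. By Lemma 3.1, system (4) satisfies (H2) and leaves $A^*\times\mathbb R$ invariant. It is therefore not globally controllable.

*Step 3: every barrier contains a copy of $K$.* Let $A\times\mathbb R$ be any nonempty proper closed invariant set. By Lemmas 3.1 and 4.2, $\xi_j(p)\in C_pA$ for $p\in U_j$.

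By (a) and Chow's theorem, $A$ contains or misses each of $D_\pm$. Every integral line of $X+\partial_t$ lies in $D_-$ in the far past and in $D_+$ in the far future. Since $A$ is nonempty and proper, $D_+\subset A$ and $D_-\cap A=\varnothing$.

By (b) and the Bony–Brezis theorem, the field $\pm V+(L+1)\eta_\pm\partial_t$ preserves $A$ within $\{\eta_\pm>0\}$, for every $V\in\mathcal V_\pm$. Its integral curves remain in that half-space for all time.

If $\theta>R$, then $(w,t)\in D_+$ for some $t<-1$. Following the fields with sign $+$ forward, we find for each $w\in\Omega_+$ some $t<-1$ with $(w,t)\in A$. Likewise, following the fields with sign $-$ backward from $D_-$, we find for each $w\in\Omega_-$ some $t>1$ with $(w,t)\notin A$. Since $\partial_t$ preserves $A$,
$$\Omega_+\times[-1,1]\subset A,\qquad(\Omega_-\times[-1,1])\cap A=\varnothing.$$
By Lemma 4.4, the barrier $\partial A\times\mathbb R$ contains $K\times H\times[-1,1]\times\mathbb R$. Its dimension is at least $\dim_HK+4>n-1/r-\varepsilon$. ∎

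**Remark 4.6.** The polynomial drift need not be complete. Replacing $F$ by $F/(1+|F|^2)$ gives a bounded rational drift. By Lemma 3.1, this keeps (H2) and all the barriers.

## V. Conclusion

For regular systems of codimension $k\geqslant2$ satisfying the rank condition, barriers have Hausdorff dimension at most $n-1/(k-1)$. From codimension 3 on, the only barrier of an analytic system can attain this bound. Thus smooth, Lipschitz or subanalytic separating hypersurfaces cannot detect all failures of controllability in these codimensions. The same holds for polynomial single-input systems with at least seven states.

For polynomial systems of the form (4) satisfying the rank condition, our bounds do not meet. When $n\geqslant7$, the supremum of the dimensions that can be forced on all barriers lies between $n-1/(n-5)$ and $n-1/(n-2)$. We have not determined its value, nor whether such systems can force fractal barriers when $n=4,5,6$.
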